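\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\bmu{\boldsymbol{\mu}}
\def\bxi{\boldsymbol{\xi}}
\def\bzeta{\boldsymbol{\zeta}}
\def\wb{\mathbf{w}}
\def\vb{\mathbf{v}}
\def\xb{\mathbf{x}}
\def\Wb{\mathbf{W}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\begin{document}

\title{\huge A Short Proof that Per-Example Gradient Regularization Learns Signals from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
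\maketitle

\begin{abstract}
\citet{mcz} compared two ways of training a two-layer convolutional network on signal-noise data. With per-example gradient regularization (PEGR) in a first phase, the network fits the data and generalizes. Without it, the network fits the data and has test error close to $1/2$. We give short, self-contained proofs of both theorems. In the first, one barrier inequality controls the noise in both phases of training and on the test point. In the second, one comparison with an explicitly solvable recursion replaces a three-stage analysis. We also show that both theorems are false under their printed hypotheses alone. We therefore add, in weaker form, three inequalities that the original proofs use without listing them. With a different regularization parameter, the theorem on PEGR needs none of these additions.
\end{abstract}

\section{Introduction}

Per-example gradient regularization (PEGR) adds to the training loss the average squared norm of the gradients of the individual examples. It is related to the gradient penalties of \citet{barrett} and \citet{smith}. \citet{mcz}, henceforth MCZ, explained its benefit for a two-layer convolutional neural network (CNN): the penalty keeps the noise patches from being memorized while the signal is learned. Their proofs use more than twenty auxiliary results, with two stages for regularized training and three for standard training.

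This paper reaches the same conclusions with four lemmas and three propositions. Its contributions are as follows.
\begin{enumerate}
\item For training with PEGR, we show that negative noise coefficients take care of themselves. An upper bound on the coefficients bounds all interference between examples, even when the steps overshoot (Lemma~\ref{lem:barrier}). This short lemma replaces the separate lower-bound inductions for the two phases, and it also gives the test error.
\item For standard training, we show that the noise activations are, up to a small error, their initial values times one common factor (Proposition~\ref{prop:track}). No stages and no reference point $\Wb^*$ are needed. The same formula gives a complete proof of the constant $1/2.01$.
\item We show by counterexamples that the printed hypotheses must be supplemented (Proposition~\ref{prop:false}). Remark~\ref{rem:added} lists what we add and where MCZ use it.
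\end{enumerate}
Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:overview} states the steps of the proof, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs. Comparisons with MCZ refer to the arXiv text; the journal version has not been checked.

\subsection{Additional related work}

\noindent\textbf{Signal-noise analysis.}
The data model, the noise coefficients $\rho_{j,r,i}$, and the threshold argument that bounds them from above come from \citet{cao}. From MCZ we keep the two-stage outline for PEGR and the idea of counting slow steps by the growth of the signal. For standard training of the same network, \citet{huang} obtain test error at least $0.24$ through two stages and a reference point, assuming a lower bound on the initialization scale. No result of these papers is used below.

\medskip
\noindent\textbf{Balance between examples.}
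An example that is ahead of the others has a smaller loss derivative, so its lead is limited. This idea underlies the loss ratio bounds of \citet{chatterji} and \citet{frei} and the automatic balance of \citet{kou}. Comparison with auxiliary sequences is used by \citet{xor} for ReLU networks. Proposition~\ref{prop:track} combines these ideas with the multiplicative updates of the squared ReLU.

\subsection{Notation}
We write $[x]_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithmic factors. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in all other parameters and in time. The time superscript $(t)$ is dropped when it is clear.

\section{Problem Setting}\label{sec:setting}

The setting is that of MCZ.

\begin{definition}[Data model]
Fix a nonzero $\bmu\in\RR^d$. Draw $y$ uniformly from $\{\pm1\}$ and, independently, $\bxi\sim\mathcal N(\mathbf 0,\sigma_p^2(\mathbf I-\bmu\bmu^\top/\|\bmu\|^2))$. The input $\xb$ consists of the two patches $y\bmu$ and $\bxi$, in either order. We put $\mu=\|\bmu\|$ and $s=\sigma_p\sqrt d$.
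\end{definition}

\noindent\textbf{Two-layer CNN.}
The network has filters $\wb_{j,r}\in\RR^d$, for $j\in\{\pm1\}$ and $r\in[m]$, and output
\[
f(\Wb,\xb)=\frac1m\sum_{j,r}j\Big([\la\wb_{j,r},y\bmu\ra]_+^2+[\la\wb_{j,r},\bxi\ra]_+^2\Big).
\]
Given $n$ independent examples, let $M_i=y_if(\Wb,\xb_i)$ and $\ell(x)=\log(1+e^{-x})$. Set
\[
L_S(\Wb)=\frac1n\sum_i\ell(M_i),\qquad
\tilde L(\Wb)=L_S(\Wb)+\frac{\lambda}{2n}\sum_i\|\nabla_{\Wb}\ell(M_i)\|_F^2 .
\]
The entries of $\Wb^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables. Step $t$ is $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla\tilde L(\Wb^{(t)})$, where $\lambda\ge0$ may depend on $t$.

\section{Main Results}\label{sec:main}

For $\varepsilon,\delta,\sigma_0\in(0,1)$, define the logarithmic factors
\[
L=\log\frac{d}{\delta\sigma_0\min\{1,\mu\}},\qquad H=\log\frac{s^2}{\varepsilon},\qquad G=L+H .
\]

\begin{condition}\label{cond}
The sample size $n$ exceeds an absolute constant, and:
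\begin{enumerate}
\item The dimension satisfies $d\ge mn^2G^{12}$.
\item The noise level satisfies $s\ge\max\{4,L\mu,\mu^2\}$.
\item The initialization satisfies $\sigma_0\le s^{-2}L^{-4}$.
\item The learning rate satisfies $\eta\le nm/(s^2L^2)$.
\item The width and sample size satisfy $m,n\ge L^4$.
\end{enumerate}
\end{condition}

These are the five items of MCZ, with the logarithms written out and some polynomial factors relaxed. MCZ ask for $d=\tilde\Omega(m^2n^{2+2\alpha})$, $\mu+\mu^4\ll s\to\infty$, $\sigma_0=O(s^{-2}(nm)^{-2\alpha})$, $\eta=\tilde O(nm/s^2)$ and $m,n\ge\mathrm{polylog}(d,1/\sigma_0)$. There $\alpha>0$ is a small constant and $\delta=1/\mathrm{poly}(n)$. Two of our logarithms are implicit in their paper. The factor $\log(1/\varepsilon)$ enters their dimension requirement through the time horizon. The factor $\log(1/\mu)$ is controlled because their first stage needs the logarithm in $T_1$ below to be $O(\log^2n)$.

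\begin{theorem}\label{thm:with}
Assume Condition~\ref{cond}, and let either
\begin{enumerate}
\item[(a)] $\lambda=1/s$, where $s\ge2m$ and $\eta\le m^2\sqrt d/(4Ls^3)$; or
\item[(b)] $\lambda=2m/s^2$, with no further assumption.
\end{enumerate}
Use this $\lambda$ for $0\le t\le T_1$ and $\lambda=0$ for $t>T_1$, where
\[
T_1=\frac{m}{\eta\mu^2}\log\frac{4}{\sqrt{2\log(8m/\delta)}\,\sigma_0\mu\log n}.
\]
With probability at least $1-\delta$, there is a time $T_1\le t\le T_1+5Lnms^2/(\eta\varepsilon\mu^2)$ such that:
\begin{enumerate}
\item $L_S(\Wb^{(t)})\le\varepsilon$ and $\|\nabla L_S(\Wb^{(t)})\|_F^2\le\varepsilon$.
\item For a new example, $\PP(yf(\Wb^{(t)},\xb)<0)\le e^{-L^2/9}\le n^{-(\log n)/9}$.
\end{enumerate}
\end{theorem}

Case (a) is the main theorem of MCZ, with their $\lambda$, switching time and iteration bound. The next result is their companion theorem, with the iteration bound improved from $\tilde O(m^3n/(\eta\varepsilon))$.

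\begin{theorem}\label{thm:without}
Assume Condition~\ref{cond} and $(n+m)L\mu^2\le s^2$, and let $\lambda=0$ throughout. With probability at least $1-\delta$, at time $t=\lceil7Lnm/(\eta\varepsilon)\rceil$:
\begin{enumerate}
\item $L_S(\Wb^{(t)})\le\varepsilon$ and $\|\nabla L_S(\Wb^{(t)})\|_F^2\le\varepsilon$.
\item For a new example, $\PP(yf(\Wb^{(t)},\xb)<0)\ge1/2.01$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:added}
Three inequalities above are absent from the printed statements of MCZ. Their proofs use each of them in a stronger form.
\begin{itemize}
\item $s\ge2m$. The proof of the first proposition in their Appendix D.1 uses $s/m\gg1$.
\item $\eta\le m^2\sqrt d/(4Ls^3)$. The same proof takes $\eta$ small enough that one step changes a noise coefficient by no more than the order of the initial activations. As displayed there, this needs $\eta=O(nm/s^4)$. Its sharp form needs $\eta=O(nm^2/s^3)$.
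\item $(n+m)L\mu^2\le s^2$. The bound on the signal in their Appendix E.3 uses $\tilde O(m^2n\mu^2/s^2)\le1$.
\end{itemize}
The first and third cannot be omitted, by the next proposition. We do not prove this for the second, and we claim nothing for $\lambda=1/s$ when it fails.
\end{remark}

\begin{proposition}\label{prop:false}
Under the printed condition of MCZ alone, both their theorem with regularization and their theorem without regularization are false.
\end{proposition}

\section{Overview of Proof Technique}\label{sec:overview}

We use the scales
\[
\tau=\sigma_0s,\quad \beta=L\tau,\quad \omega=\frac{nL}{\sqrt d},\quad
\gamma=\frac{\eta\mu^2}{m},\quad K=\frac{\eta s^2}{nm},\quad T^*=\frac{e^{2G}}{K}.
\]
Here $\tau$ is the typical initial noise activation and $\beta$ bounds the largest one. The number $\omega$ bounds the total overlap of one noise patch with the others. The rates of signal and noise growth are $\gamma$ and $K$, and $T^*$ is the time horizon. Condition~\ref{cond} gives
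\begin{equation}\label{eq:scales}
\sigma_0\mu\le\tau\le\beta\le \frac{1}{sL^{3}},\qquad \omega\le\frac{1}{\sqrt m\,G^{5}},\qquad \frac{\gamma}{n}\le K\le L^{-2},\qquad 8m,\,n\le d\le e^L .
\end{equation}

\subsection{Why PEGR suppresses the noise}

Let $a_{j,r}=j\la\wb_{j,r},\bmu\ra$ and $z_{j,r,i}=\la\wb_{j,r},\bxi_i\ra$. The margin splits as $M_i=P_{y_i}-N_{y_i}+p_i-q_i$, where
\[
P_y=\frac1m\sum_r[a_{y,r}]_+^2,\quad N_y=\frac1m\sum_r[-a_{-y,r}]_+^2,\quad
p_i=\frac1m\sum_r[z_{y_i,r,i}]_+^2,\quad q_i=\frac1m\sum_r[z_{-y_i,r,i}]_+^2 .
\]
The penalty depends on the same four quantities. Put $u(x)=1/(1+e^x)$, $u_i=u(M_i)$, $\kappa_0=2\lambda\mu^2/m$ and $\kappa_i=2\lambda\|\bxi_i\|^2/m$, and define
\[
R_i=\kappa_0(P_{y_i}+N_{y_i})+\kappa_i(p_i+q_i),\qquad h_i=u_i+2u_i^2(1-u_i)R_i .
\]

\begin{lemma}\label{lem:update}
Define the rates $c_{j,i}=2K\|\bxi_i\|^2s^{-2}(jy_ih_i-\kappa_iu_i^2)$ and the noise coefficients $\rho_{j,r,i}^{(t)}=\sum_{t'<t}c_{j,i}^{(t')}[z_{j,r,i}^{(t')}]_+$. Every filter update lies in the span of $\bmu,\bxi_1,\dots,\bxi_n$, and
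\begin{align}
a_{j,r}^{(t+1)}&=a_{j,r}+\frac{2\gamma}{n}\sum_i(h_i-jy_i\kappa_0u_i^2)\,[jy_ia_{j,r}]_+,\label{eq:signal}\\
\la\wb_{j,r}^{(t)},\bxi\ra&=\la\wb_{j,r}^{(0)},\bxi\ra+\sum_k\rho_{j,r,k}^{(t)}\frac{\la\bxi_k,\bxi\ra}{\|\bxi_k\|^2}\qquad\text{for all }\bxi\perp\bmu.\label{eq:noise}
\end{align}
\end{lemma}

While the outputs are small, $c_{j,i}\approx K(jy_i-\lambda s^2/m)$. So $\lambda s^2/m\ge2$ makes every noise rate negative. The signal barely feels the penalty, because $\kappa_0$ is small.

\subsection{A barrier for the noise coefficients}

From now on we work on the event of Lemma~\ref{lem:init}, which collects the concentration estimates. Put
\[
b^{(t)}=\beta+\omega\max_{j,r,i}|\rho_{j,r,i}^{(t)}|.
\]
By \eqref{eq:noise}, $|z_{j,r,i}-\rho_{j,r,i}|\le b$. The same $b$ will bound the activations of a new noise patch.

\begin{lemma}\label{lem:barrier}
Suppose that no noise coefficient exceeds $B\ge0$ up to time $t$. Suppose also that, before time $t$, every negative rate is at least $-1/(2\omega)$ and acts only on nonpositive coefficients. Then $b^{(t)}\le2\beta+\omega B$.
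\end{lemma}

\subsection{A Two-Stage Analysis in Theorem~\ref{thm:with}}

Assume the hypotheses of Theorem~\ref{thm:with}, and let $t_1=\lceil T_1+L\rceil$.

\medskip
\noindent\textbf{Stage 1.} The barrier with $B=0$ keeps the positive noise activations at their initial scale while the signal grows geometrically.

\begin{proposition}\label{prop:one}
Every step $t\le T_1$ has $-1/(2\omega)\le c_{j,i}\le0$ for all $j,i$. Moreover, $P_y^{(t)}\ge L^{-4}$ for both labels $y$ and all $t\ge t_1$.
\end{proposition}

\noindent\textbf{Stage 2.} The noise may now be memorized. The barrier with $B=\sqrt m\,G$ shows that this does no harm.

\begin{proposition}\label{prop:two}
For all $t\le T^*$ we have $b\le L^{-3}$ and $N_{y_i}+q_i\le1$ for all $i$. Moreover, $\min_iM_i\ge H$ at some time $t$ with $t_1\le t\le T_1+5Lnms^2/(\eta\varepsilon\mu^2)\le T^*$.
\end{proposition}

\subsection{A One-Stage Analysis in Theorem~\ref{thm:without}}

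We keep the true rates but delete the interference between examples. That is, we set
\[
\bar z_{j,r,i}^{(0)}=z_{j,r,i}^{(0)},\qquad \bar z_{j,r,i}^{(t+1)}=\bar z_{j,r,i}^{(t)}+c_{j,i}^{(t)}[\bar z_{j,r,i}^{(t)}]_+ .
\]
Write $c_i=c_{y_i,i}$, $A_i^{(t)}=\prod_{t'<t}(1+c_i^{(t')})$ and $\bar p_i=A_i^2p_i^{(0)}$. As long as $0\le jy_ic_{j,i}\le1$, the solution satisfies
\begin{equation}\label{eq:solve}
[\bar z_{y_i,r,i}]_+=A_i[z_{y_i,r,i}^{(0)}]_+,\qquad \bar z_{y_i,r,i}\ge-\beta,\qquad |\bar z_{-y_i,r,i}|\le\beta .
\end{equation}
The next statement allows a very weak penalty only for the sake of Proposition~\ref{prop:false}.

\begin{proposition}\label{prop:track}
Assume Condition~\ref{cond}, $(n+m)L\mu^2\le s^2$, and $\lambda s^2/m\le G^{-3}$ at every step. For all $t\le T^*$ and all indices,
\begin{equation}\label{eq:inv}
\bar p_i\le4G,\qquad \bar p_i\le(1+L^{-1/2})\,\bar p_k,\qquad |z_{j,r,i}-\bar z_{j,r,i}|\le\tau A_iG^{-3}.
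\end{equation}
\end{proposition}

The filters therefore inherit the geometry of the rectified initialization. Two independent rectified Gaussian vectors have cosine close to $1/\pi<1/2$. It follows that a new noise patch activates some filter with probability close to one, and then the noise outweighs the signal.

\section{Conclusion and Future Work}\label{sec:conclusion}

The separation between PEGR and standard training follows from a barrier inequality and a comparison with a solvable recursion. The proofs identify $\lambda s^2/m$ as the effective strength of the penalty. It remains to understand strengths between $G^{-3}$ and $2$, and learning rates so large that the negative noise rates fall below $-1/(2\omega)$.

\appendix

\section{Calculation for the gradient}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Let $\mathbf e=\frac2m[jy_ia_{j,r}]_+y_i\bmu$ and $\mathbf e'=\frac2m[z_{j,r,i}]_+\bxi_i$. Then $\nabla_{\wb_{j,r}}M_i=jy_i(\mathbf e+\mathbf e')$ and $\nabla_{\wb_{j,r}}R_i=\kappa_0\mathbf e+\kappa_i\mathbf e'$. Since $\ell'=-u$ and $\mathbf e\perp\mathbf e'$,
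\begin{equation}\label{eq:gradnorm}
\|\nabla\ell(M_i)\|_F^2=\frac{4u_i^2}{m}\Big(\mu^2(P_{y_i}+N_{y_i})+\|\bxi_i\|^2(p_i+q_i)\Big).
\end{equation}
Thus $\tilde L=\frac1n\sum_i(\ell(M_i)+u_i^2R_i)$. Because $u'=-u(1-u)$, the negative gradient of the $i$-th summand in $\wb_{j,r}$ is
\[
h_i\nabla M_i-u_i^2\nabla R_i=(jy_ih_i-\kappa_0u_i^2)\,\mathbf e+(jy_ih_i-\kappa_iu_i^2)\,\mathbf e'.
\]
Multiply by $\eta/n$, sum over $i$, and take inner products with $j\bmu$ and with $\bxi$.
\end{proof}

The second term of $h_i$ is $m$ times smaller than in the update rule printed by MCZ, whose derivative of $\ell'(M_i)^2$ omits a factor $1/m$.

\section{Concentration inequalities}

Write $X\simeq Y$ for $|X/Y-1|\le1/L$. Let $\bzeta_r\in\RR^n$ have entries $\zeta_{r,i}=\mathbf 1\{y_i=1\}[z_{1,r,i}^{(0)}]_+$.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta$, for all indices with $i\ne k$ and $r\ne r'$:
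\begin{enumerate}
\item $|\{i:y_i=y\}|\simeq n/2$, \ $P_y^{(0)}\simeq\sigma_0^2\mu^2/2$, \ $N_y^{(0)}\simeq\sigma_0^2\mu^2/2$ \ and \ $p_i^{(0)}\simeq\tau^2/2$.
\item $|\|\bxi_i\|^2/s^2-1|\le\omega/n$, \ $|\la\bxi_i,\bxi_k\ra|\le\|\bxi_k\|^2\omega/n$ \ and \ $|z_{j,r,i}^{(0)}|\le\beta$.
\item The norm of $\wb_{j,r}^{(0)}$ is $\simeq\sigma_0\sqrt d$. So is its distance from the span of $\bmu$, all $\bxi_i$, and all other initial filters.
\item $\|\bzeta_r\|^2\simeq n\tau^2/4$ \ and \ $\la\bzeta_r,\bzeta_{r'}\ra\simeq n\tau^2/(4\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality \citep[Section~2.8]{vershynin} states that an average of $D$ independent variables of sub-exponential norm $O(1)$ deviates from its mean by more than $x\le1$ with probability at most $2e^{-\Omega(Dx^2)}$. For norms and inner products in $\RR^d$, take $x$ a small multiple of $L/\sqrt d=\omega/n$. For averages over $i$ or $r$, take $x$ a small multiple of $1/L$. Each estimate then fails with probability $e^{-\Omega(L^2)}$.

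For $p_i^{(0)}$ and $z_{j,r,i}^{(0)}$, condition on the data, and use the Gaussian tail bound for the latter. The squared distance in item 3 is $\sigma_0^2\chi^2_{d-n-2m}$. For item 4, condition on the filters. The pairs $(z_{1,r,i}^{(0)},z_{1,r',i}^{(0)})$ are then independent over $i$ and Gaussian, with variances $\tau^2(1+O(L/\sqrt d))$ and correlation $O(L/\sqrt d)$. The means follow from $\EE[Z]_+^2=1/2$ and $(\EE[Z]_+)^2=1/(2\pi)$ for a standard normal $Z$. There are $O(d^2)=O(e^{2L})$ estimates in all, and $e^{-L}\le\delta$.
\end{proof}

\section{General properties for both cases}

In every case we consider, $\kappa_0\le1$. Since $h_i\ge u_i$, equation \eqref{eq:signal} shows that each $a_{j,r}$ is nondecreasing. Hence
\begin{equation}\label{eq:mono}
P_y\text{ is nondecreasing},\qquad N_y\le N_y^{(0)}\le\sigma_0^2\mu^2 .
\end{equation}
We also use $\frac1m\sum_r(a_{y,r}^{(0)})^2=P_y^{(0)}+N_{-y}^{(0)}\le2\sigma_0^2\mu^2$.

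\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $\bar b=2\beta+\omega B$. Initially $b\le\bar b$; suppose this holds before some step. A coefficient $\rho$ that does not decrease lands in $[\rho,B]$, so it still satisfies $\beta+\omega|\rho|\le\bar b$. A coefficient that decreases has $\rho\le0$ and $0<z\le\rho+\bar b$. Since $\omega\le1/2$, its new value is at least
\[
\rho-\frac{\rho+\bar b}{2\omega}\ge-\frac{\bar b}{2\omega}.
\]
For the new value, therefore, $\beta+\omega|\rho|\le\beta+\bar b/2\le\bar b$.
\end{proof}

\begin{lemma}\label{lem:margin}
If $M_i\ge H$ and $N_{y_i}+q_i\le1$ for all $i$, then $L_S\le\varepsilon$ and $\|\nabla L_S\|_F^2\le\varepsilon$.
\end{lemma}

\begin{proof}
Both $\ell(M_i)$ and $u_i$ are at most $e^{-H}=\varepsilon/s^2$. Also $P_{y_i}+N_{y_i}+p_i+q_i\le M_i+2\le1/u_i$. So \eqref{eq:gradnorm} is at most $8s^2u_i/m\le\varepsilon$. Now average over $i$ and use convexity of the squared norm.
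\end{proof}

\section{Analysis with gradient regularization}

Let $\kappa=\lambda s^2/m$, with the $\lambda$ of the first phase. Both cases of Theorem~\ref{thm:with} give
\[
2\le\kappa\le s,\qquad \kappa_0\le4L^{-2},\qquad 2K\kappa\le1/(2\omega).
\]
Put $\Lambda=\gamma T_1$ and $\theta=\sigma_0^2\mu^2e^{2\Lambda}=8/(\log(8m/\delta)\log^2n)$. Then $L^{-3}\le\theta=o(1)$, and so $0<\Lambda\le L$. At a step with $\lambda=0$,
\begin{equation}\label{eq:plain}
0<jy_ic_{j,i}\le3Ku_i .
\end{equation}

\subsection{Stage 1: Signal learning}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We show by induction that each step $t\le T_1$ has $-1/(2\omega)\le c_{j,i}\le0$ and $h_i\le1/2+1/L$. Assume this for the earlier steps. Then all noise coefficients are nonpositive up to time $t$, and Lemma~\ref{lem:barrier} with $B=0$ gives $z_{j,r,i}\le2\beta$.

Only one class contributes to the sum in \eqref{eq:signal}, so each earlier step multiplied $|a_{j,r}|$ by at most $1+\gamma(1+O(1/L))$. Thus $P_y\le2\sigma_0^2\mu^2e^{2\Lambda+O(1)}=O(\theta)$. It follows that
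\[
-5\beta^2\le M_i\le o(1),\qquad R_i=O(\kappa_0+\kappa\beta^2)=O(L^{-2}).
\]
Hence $1/2-o(1)\le u_i\le h_i\le1/2+O(L^{-2})$, and $c_{j,i}=K(jy_i-\kappa+o(\kappa))\in[-2K\kappa,0]$. This closes the induction.

The barrier now gives $z_{j,r,i}\le2\beta$ up to time $\lfloor T_1\rfloor+1$. By \eqref{eq:noise} and \eqref{eq:plain}, a step with $\lambda=0$ multiplies $\max_{j,r,i}[z_{j,r,i}]_+$ by at most $1+6K$. At most $L+1$ such steps precede $t_1$, so
\begin{equation}\label{eq:quiet}
z_{j,r,i}^{(t)}\le3\beta\qquad\text{for }t\le t_1 .
\end{equation}

Fix $y$. By \eqref{eq:mono}, we may assume that $P_y\le1/L$ up to time $t_1$. During that time, examples with label $y$ have $M_i\le2/L$, so $u_i\ge1/2-O(1/L)$. By \eqref{eq:signal}, every step multiplies each positive $a_{y,r}$ by at least $1+\gamma'$, where $\gamma'=\gamma(1-O(1/L))\le\gamma$. Since $t_1\ge\Lambda(1+\gamma)/\gamma$ and $\log(1+\gamma')\ge\gamma'/(1+\gamma)$,
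\[
P_y^{(t_1)}\ge P_y^{(0)}e^{2\Lambda\gamma'/\gamma}=\Omega(\theta)\ge L^{-4}.\qedhere
\]
\end{proof}

\subsection{Stage 2: Convergence of training loss}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Proposition~\ref{prop:one} and \eqref{eq:plain}, a coefficient can increase only when $j=y_i$ and $t>T_1$, and from then on its rate is positive. So the hypothesis of Lemma~\ref{lem:barrier} on negative rates always holds.

Let $B=\sqrt m\,G$, and suppose that no coefficient exceeds $B$ up to time $t$. Up to that time, $b\le2\beta+\omega B\le L^{-3}$. Coefficients with $j=-y_i$ are nonpositive, so $q_i\le b^2$ and $N_{y_i}+q_i\le1$. By \eqref{eq:plain}, a step raises a coefficient $\rho$ by at most $6KBu_i$. A step that starts at $\rho\le B/2$ thus ends below $3B/4$. A step that starts at $\rho>B/2$ has $z\ge B/3$, and hence $M_i\ge G^2/9-1$. Within the horizon, all steps of this second kind together add at most
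\[
6KBT^*e^{1-G^2/9}=6Be^{2G+1-G^2/9}\le B/4 .
\]
So no coefficient exceeds $B$ at time $t+1\le T^*$. Induction proves the first claim.

Let $\nu=\gamma e^{-H}/n\le1$. The stated interval is $[t_1,T_1+5L/\nu]$. It ends before $T^*$, because $s/\mu\le1/(\sigma_0\mu)\le e^L/d$ gives
\[
K(T_1+5L/\nu)\le6Le^Hs^2/\mu^2\le e^{2G}.
\]
Suppose that some $M_i<H$ at a time in this interval. Then $P_{y_i}<H+1$ and $u_i\ge e^{-H}/2$. By \eqref{eq:signal}, the step multiplies $P_{y_i}$ by at least $(1+\nu)^2\ge e^\nu$. Since $P_y\ge L^{-4}$ is nondecreasing, each label accounts for at most $1+\nu^{-1}\log(L^4(H+1))\le1+L/\nu$ such times. But the interval contains more than $5L/\nu-L-1\ge2+2L/\nu$ integers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:with}}\label{app:with}

Take the time given by Proposition~\ref{prop:two}. Lemma~\ref{lem:margin} gives the first conclusion. For a new noise patch $\bxi$, consider the $2m+n$ inequalities
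\[
|\la\wb_{j,r}^{(0)},\bxi\ra|\le\beta,\qquad |\la\bxi_k,\bxi\ra|\le\|\bxi_k\|^2\omega/n .
\]
Each threshold is at least $L/2$ standard deviations. So all of them hold except with probability $2(2m+n)e^{-L^2/8}\le e^{-L^2/9}$. When they hold, \eqref{eq:noise} gives $|\la\wb_{j,r},\bxi\ra|\le b$, and
\[
yf(\Wb,\xb)\ge P_y-N_y-b^2\ge L^{-4}-2L^{-6}>0 .
\]
This proves the theorem. \qed

\section{Analysis without regularization}

\subsection{Noise memorizing}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
The bounds \eqref{eq:inv} hold at time $0$. Assume that they hold up to time $t$, and that every step before $t$ satisfies
\begin{equation}\label{eq:rate}
jy_ic_{j,i}=2Ku(\bar p_i)\big(1+O(L^{-2})\big),\qquad h_i+\kappa_0u_i^2\le c_i/K .
\end{equation}
In particular, $0<jy_ic_{j,i}\le\min\{3K,2c_i\}$, so \eqref{eq:solve} applies.

\emph{The rates at time $t$.} From $\bar p_i\le4G$ we get $\tau A_i\le3\sqrt G$, so $A_i\le d/\sigma_0\le e^L$. Therefore
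\begin{equation}\label{eq:budget}
\sum_{t'<t}c_i^{(t')}\le2\log A_i\le2L .
\end{equation}
By \eqref{eq:signal} and \eqref{eq:rate}, $|a_{j,r}|$ has grown by a factor of at most $\exp(4L\gamma/K)=\exp(4Ln\mu^2/s^2)\le e^4$. The last bound in \eqref{eq:inv}, together with \eqref{eq:solve} and the triangle inequality in $\RR^m$, gives $|\sqrt{p_i}-\sqrt{\bar p_i}|\le3G^{-5/2}$ and $\sqrt{q_i}\le\beta+3G^{-5/2}$. Hence
\begin{equation}\label{eq:out}
P_y+N_y=O(\sigma_0^2\mu^2),\qquad q_i=O(L^{-2}),\qquad M_i=\bar p_i+O(L^{-2}).
\end{equation}
Also $\kappa_0,\kappa_i,R_i=O(G^{-2})$. Since $\log u$ is $1$-Lipschitz, \eqref{eq:rate} holds at step $t$, with a constant independent of $t$. The sum in \eqref{eq:budget} is thus at most $3L$ with step $t$ included. We now check \eqref{eq:inv} at time $t+1\le T^*$.

\emph{Size.} A step that starts at $\bar p_i\le3G$ ends below $3G(1+3K)^2$. The rates $c_i$ of all other steps sum to at most $3KT^*e^{-3G}=o(1)$. So $\bar p_i\le4G$.

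\emph{Balance.} The ratio $\bar p_i/\bar p_k$ starts below $1+O(1/L)$. A step that starts with ratio at most $1$ ends with ratio at most $(1+3K)^2$. At any other step $u(\bar p_i)\le u(\bar p_k)$, so by \eqref{eq:rate} the ratio grows by a factor of at most $\exp(O(L^{-2})c_k)$. These factors multiply to $1+O(1/L)$. So the ratio is at most $1+O(1/L)\le1+L^{-1/2}$.

\emph{Tracking.} The map $z\mapsto z+c_{j,i}[z]_+$ is $(1+c_i)$-Lipschitz. By \eqref{eq:solve} and \eqref{eq:inv}, $[z_{j,r,k}]_+\le2\beta A_k\le3\beta A_i$. So by \eqref{eq:noise}, each step increases $|z_{j,r,i}-\bar z_{j,r,i}|/A_i$ by at most $6\beta(\omega/n)\sum_kc_k$. The total is at most $18\beta\omega L=18\tau\omega L^2\le\tau G^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:without}}\label{app:without}

Let $t_2=\lceil7Le^H/K\rceil=\lceil7Lnm/(\eta\varepsilon)\rceil\le T^*$. We prove both conclusions at every $t\in[t_2,T^*]$, under the hypotheses of Proposition~\ref{prop:track}.

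\medskip
\noindent\textbf{Training loss.} While $\bar p_i\le H+1$, equation \eqref{eq:rate} gives $c_i\ge Ke^{-H}/3$. By \eqref{eq:budget} this cannot last for $t_2$ steps. Since $\bar p_i$ increases, $\bar p_i>H+1$ from time $t_2$ on. Now \eqref{eq:out} and Lemma~\ref{lem:margin} give the first conclusion.

\medskip
\noindent\textbf{A new noise patch activates some filter.} Since $\bar p_i>1$, we have $A_i\ge1/\tau$ and $\beta/A_i=o(\tau)$. By \eqref{eq:solve} and \eqref{eq:inv},
\[
z_{1,r,i}/A_1=(1+o(1))\,\zeta_{r,i}+o(\tau).
\]
By item 4 of Lemma~\ref{lem:init}, the vectors $(z_{1,r,i})_{i\in[n]}$ therefore have pairwise cosines $1/\pi+o(1)$.

Write the projection of $\wb_{1,r}$ on $\bmu^\perp$ as $\vb_r+\vb_r'$, with $\vb_r$ in the span of the $\bxi_i$ and $\vb_r'$ orthogonal to it. By item 2, the Gram matrix of the $\bxi_i/s$ is within $O(\omega)$ of the identity in operator norm. So the $\vb_r$ also have pairwise cosines $1/\pi+o(1)$. Training never changes the $\vb_r'$, and their pairwise cosines are $o(1)$ by item 3. By the Cauchy--Schwarz inequality, the sums $\vb_r+\vb_r'$ have pairwise cosines at most $1/2$.

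For a new patch $\bxi$, let $X_{j,r}=\la\wb_{j,r},\bxi\ra$. We have shown that the Gaussians $X_{1,r}$ have pairwise correlations at most $1/2$. The inequality of \citet{slepian} states that, for centered Gaussian vectors with unit variances, increasing the correlations cannot decrease the probability that all coordinates are nonpositive. Compare with $(Z_r-Z_0)/\sqrt2$, where $Z_0,\dots,Z_{300}$ are independent standard normals. This gives
\[
\PP\big(X_{1,r}\le0\text{ for all }r\le300\big)\le\PP\Big(Z_0=\max_{0\le r\le300}Z_r\Big)=\frac1{301}.
\]

\medskip
\noindent\textbf{Test error.} Let $g=\frac1m\sum_{j,r}j[X_{j,r}]_+^2$ and $S=\max_yP_y=O(\sigma_0^2\mu^2)$. Then $yf\le S+yg$, and $y$ is independent of $g$. So the test error is at least $\frac12\PP(|g|>S)$.

Condition on all the $X_{j,r'}$ except $X_{1,r}$. Then $X_{1,r}$ is Gaussian, and its standard deviation is $\sigma_p$ times the distance from $\wb_{1,r}$ to the span of $\bmu$ and the other filters. All updates lie in the span of $\bmu$ and the $\bxi_i$, so by item 3 this standard deviation is at least $\tau/2$. The event $\{X_{1,r}>0,\ |g|\le S\}$ confines $X_{1,r}^2$ to an interval of length $2mS$, and hence $X_{1,r}$ to an interval of length at most $\sqrt{2mS}$. Its probability is $O(\sqrt{mS}/\tau)=O(\sqrt m\,\mu/s)=o(1)$. A union bound over $r\le300$ yields
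\[
\PP(yf<0)\ge\frac12\Big(1-\frac1{301}-o(1)\Big)\ge\frac1{2.01}.
\]
This proves the theorem. \qed

\section{Counterexamples to the printed statements}

This appendix is not used in the proofs of the two theorems.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\eta=1$, $\varepsilon=1/10$, $\delta=1/n$ and $n$ large. Both choices below satisfy the printed condition of MCZ and Condition~\ref{cond}. Note that $T^*\ge d^2$.

\emph{With regularization.} Let $\mu=1/n$, $s=n$, $m=n^2$, $d=n^7$ and $\sigma_0=n^{-3}$. With $\lambda\le1/s$ we have $\lambda s^2/m\le1/n\le G^{-3}$. So Appendix~\ref{app:without} shows that the test error is at least $1/2.01$ throughout $[t_2,T^*]$, where $t_2=\tilde O(n^3)$. The window in which MCZ claim a small test error starts at $T_1\ge n^4$ and ends at $\tilde O(n^7)$. It lies inside $[t_2,T^*]$.

\emph{Without regularization.} Let $\mu=1$, $s=n^{1/4}$, $m=n$, $d=n^5$ and $\sigma_0=1/n$, with $\lambda=0$ throughout. Now $Kt_1=\tilde O(n^{-1/2})$, so $(1+6K)^{t_1}\le3$ and \eqref{eq:quiet} holds without any regularized step. The last paragraph of the proof of Proposition~\ref{prop:one} then gives $\min_yP_y\ge L^{-4}$ for $t\ge t_1$. By \eqref{eq:plain}, the induction in Proposition~\ref{prop:two} applies from time $0$ and gives $b\le L^{-3}$ up to $T^*$.

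By Appendix~\ref{app:with}, the test error is $o(1)$ at every $t\le T^*$ with $\min_yP_y\ge L^{-4}$. Every other time precedes $t_1$. At such a time, \eqref{eq:quiet} shows that one class has $M_i\le o(1)$, so $L_S\ge\frac12\log2-o(1)>\varepsilon$. Thus no time in the claimed window $t\le\tilde O(n^4)$ has both a small training loss and a large test error.
\end{proof}

\end{document}
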